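\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}

\title{On the continuation of finite precision block Lanczos computations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Greenbaum modeled finite precision Lanczos computations by continuing the computed recurrence until it terminates. Šimonová and Tichý extended her process to blocks of $p$ vectors and asked whether its perturbations can always be kept small. We study this question for a symmetric matrix $A$ of order $n\ge 2p$, assuming that the computed block tridiagonal matrix is symmetric and that the usual local error bounds hold. Within this error model the answer is negative for every $p\ge2$, however the free parameter of the process is chosen. A different continuation, however, always succeeds. It uses orthonormal, locally almost orthogonal $n\times p$ blocks, its perturbations have the order of the local rounding errors, and the eigenvalues of the final matrix are close to those of $A$. Our bound on its length is exponential in $np$. If the new blocks need not be orthonormal or locally orthogonal, perturbations linear in the unit roundoff are achieved by adding fewer than $2ps$ rows to the computed matrix, where $s$ is the number of distinct eigenvalues of $A$. In the worst case over sufficiently long computations with $s\ge4p-1$, this number is optimal up to a constant factor.
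\end{abstract}

\section{Introduction}

The Lanczos algorithm and its block version reduce a symmetric matrix $A\in\mathbb{R}^{n\times n}$ to a (block) tridiagonal matrix $T_k$ by a three-term recurrence. Rounding errors perturb each iteration only slightly, but they can destroy the orthogonality of the basis. For a single vector, Paige \cite{Pa1980} explained how this happens. Greenbaum \cite{Gr1989} used his results to show that the computed recurrence can be continued, with small perturbations, until it terminates. The resulting matrix $T_N$ has at most $n$ more rows than $T_k$, and its eigenvalues lie near those of $A$. Her bounds involve fractional powers of the unit roundoff $\epsilon$.

Šimonová and Tichý \cite{SiTi2025} carried this construction over to blocks of $p$ vectors. Their Theorem~1 places the eigenvalues of $T_N$ within $3\max(\sqrt N\epsilon_2,\epsilon_1)\|A\|$ of those of $A$ under two assumptions. The first is that a terminating continuation exists with perturbations at most $\epsilon_2\|A\|$. The second is that every Ritz value with a short Ritz vector is within $\epsilon_1\|A\|$ of one with a long Ritz vector. Their continuation process depends on a matrix $W_k$, and they left open whether a suitable $W_k$ always exists.

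Later work avoids the continuation. Iterating an augmentation of Paige \cite{Pa2009,Pa2010}, Chen \cite{Ch2026} showed for $p=1$ that $T_k$ is exact for a perturbation of $I_{k+1}\otimes A$ whose norm is linear in $\epsilon$. Sinha \cite{Si2026} gave a block version on $k$ copies of $A$. Knyazev \cite{Kn2026} minimized the perturbation for the lifted basis, also in the block case. These models have order $kn$ or $(k+1)n$. Their further Lanczos vectors can be mapped back to $\mathbb{R}^n$, but the images need not be normalized or locally orthogonal, and the question about $W_k$ is not decided by these results.

In this paper we remove both assumptions of \cite[Theorem~1]{SiTi2025}. For $n\ge2p$, every computation with symmetric $T_k$ that obeys the local error bounds is the beginning of a \emph{terminating} computation with the same $A$ and $p$ that obeys bounds of the same order. The perturbations are thus $\mathcal{O}(\epsilon)\|A\|$, which to our knowledge is new even for $p=1$. This continuation may be extremely long. We therefore give a second one, without the orthogonality properties, for which $T_N$ has order less than $kp+2pn$. It keeps the linear dependence on $\epsilon$ known from \cite{Ch2026,Si2026,Kn2026}, while the number of added rows no longer grows with $k$. Finally, we construct recurrences satisfying the local error bounds for which a constant fraction of these rows is necessary and every choice of $W_k$ fails.

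Section~\ref{sec:fp} states the assumptions. Section~\ref{sec:model} contains the main theorem and both continuations. Section~\ref{sec:W} gives the counterexamples and the lower bound on the order of the model.

Matrix norms are 2-norms unless marked otherwise, and $P^\perp=I-P$ for an orthogonal projector $P$. The number of distinct eigenvalues of $A\ne0$ is denoted by $s$. As in \cite{SiTi2025}, the symbol $\mathcal{O}$ may hide small powers of $n$, $p$ and $k$.

\section{The finite precision block Lanczos algorithm}\label{sec:fp}

After $k$ iterations we have block vectors $v_1,\dots,v_{k+1}\in\mathbb{R}^{n\times p}$ and $p\times p$ blocks $\alpha_j$, $\beta_{j+1}$ such that, with $v_0=0$,
\begin{equation}\label{eq:rec}
Av_j=v_{j-1}\beta_j^T+v_j\alpha_j+v_{j+1}\beta_{j+1}+\Delta v_j,\qquad \alpha_j=\alpha_j^T,\qquad j=1,\dots,k.
\end{equation}
The symmetric block tridiagonal matrix $T_k$ has diagonal blocks $\alpha_1,\dots,\alpha_k$ and subdiagonal blocks $\beta_2,\dots,\beta_k$. We write $e_1$ and $e_k$ for the first and the $k$th block column of an identity matrix. If an implementation symmetrizes $\alpha_j$, the correction counts as part of $\Delta v_j$.

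Let $\gamma$ be an upper bound for $\|A\|$ and for all $\|\alpha_j\|$ and $\|\beta_{j+1}\|$. We assume that, for some $0<\epsilon_0\le\frac12$,
\begin{equation}\label{eq:local}
\|\Delta v_j\|\le\epsilon_0\gamma,\qquad
\|v_j^Tv_{j+1}\beta_{j+1}\|\le\epsilon_0\gamma,\qquad
\|v_i^Tv_i-I_p\|\le\epsilon_0
\end{equation}
for $1\le j\le k$ and $1\le i\le k+1$. These are the properties used in \cite[Section~4]{SiTi2025}, where $\epsilon_0=\mathcal{O}(\epsilon)$ and $\gamma=\mathcal{O}(1)\|A\|$; the underlying rounding error bounds are credited there to Carson and Chen. Nothing is assumed about the conditioning of the $\beta_j$. Our estimates are expressed in terms of
\[
\tau=14\sqrt p\,\epsilon_0\gamma=\mathcal{O}(\epsilon)\|A\|.
\]

It is convenient to work with blocks whose columns are exactly orthonormal.

\begin{defn}
A \emph{normalized recurrence} of length $N$ is a relation
\[
Au_j=u_{j-1}\beta_j^T+u_j\alpha_j+u_{j+1}\beta_{j+1}+f_j,\qquad j=1,\dots,N,
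\]
where $u_0=0$, the $\alpha_j$ are symmetric, and each $u_j$, $j\ge1$, has orthonormal columns, whose number may depend on $j$. It \emph{terminates} if $\beta_{N+1}=0$. With $P_j=u_ju_j^T$, $M_j=u_{j+1}\beta_{j+1}u_j^T$ and $M_0=0$, its \emph{local errors} are
\[
\tau_j=\max\left(\|f_j\|,\ \|P_jM_j\|,\ \|M_{j-1}P_j\|\right).
\]
\end{defn}

\begin{lem}\label{lem:normal}
Replace each $v_j$ in \eqref{eq:rec} by its orthonormal polar factor $u_j$, and keep the coefficients. The resulting normalized recurrence has $\tau_j\le\tau$ for $j=1,\dots,k$.
\end{lem}

\begin{proof}
Since $\|v_j-u_j\|\le\epsilon_0$, we have $\|f_j\|\le5\epsilon_0\gamma$ and
$\|P_jM_j\|=\|u_j^Tu_{j+1}\beta_{j+1}\|\le4\epsilon_0\gamma$.
It remains to bound $\|M_{j-1}P_j\|=\|D\|$, where $D=\beta_ju_{j-1}^Tu_j$ and $j\ge2$. The matrix
\[
u_j^TAu_j-\alpha_j=D^T+u_j^Tu_{j+1}\beta_{j+1}+u_j^Tf_j
\]
is symmetric, so $\|D-D^T\|\le18\epsilon_0\gamma$. Moreover,
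$\operatorname{trace}(D^2)=\operatorname{trace}((u_{j-1}^Tu_j\beta_j)^2)\le16p(\epsilon_0\gamma)^2$. Therefore
\[
\|D\|_F^2=\operatorname{trace}(D^2)+\tfrac12\|D-D^T\|_F^2\le178p(\epsilon_0\gamma)^2\le\tau^2.\qedhere
\]
\end{proof}

\section{Model of finite precision computations}\label{sec:model}

Following \cite{SiTi2025}, by a \emph{continuation} of \eqref{eq:rec} we mean a relation
\begin{equation}\label{eq:cont}
AV_N=V_NT_N+[\Delta v_1,\dots,\Delta v_{k-1},\Delta\widetilde v_k,\dots,\Delta\widetilde v_N],
\end{equation}
where $V_N=[v_1,\dots,v_N]$ begins with the computed $v_1,\dots,v_k$, and $T_N$ is symmetric block tridiagonal with leading submatrix $T_k$. As in that paper, $v_{k+1}$ and $\beta_{k+1}$ may be redefined, and $\beta_{N+1}=0$. If $\beta_2,\dots,\beta_k$ are nonsingular, then $k$ exact block Lanczos iterations for $T_N$ and $e_1$ return $T_k$, up to the choice of basis within each block.

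\begin{thm}\label{thm:main}
Let $n\ge2p$, and let \eqref{eq:rec} and \eqref{eq:local} hold.
\begin{enumerate}
\item[(i)] There is a continuation in which each of $v_{k+1},\dots,v_N$ has $p$ orthonormal columns, the blocks $\beta_{k+1},\dots,\beta_N$ are nonsingular, and
\[
\|\Delta\widetilde v_j\|\le6\tau,\qquad\|v_j^Tv_{j+1}\beta_{j+1}\|\le6\tau,\qquad j=k,\dots,N.
\]
At most $2k+1$ of the $\Delta\widetilde v_j$ are nonzero, and $N\le2k(72/\epsilon_0)^{2np}$. Each eigenvalue of $T_N$ is within $90k\tau$ of an eigenvalue of $A$.
\item[(ii)] There is a continuation in which $T_N$ has order at most
\[
kp+p(2s-1),
\]
each new block vector has at most $p$ columns and norm at most $\sqrt k$, and $\|\Delta\widetilde v_j\|\le96k^{3/2}\tau$ for $j=k,\dots,N$. Each eigenvalue of $T_N$ is within $180k\tau$ of an eigenvalue of $A$.
\end{enumerate}
\end{thm}

Both continuations undo the computed iterations one at a time, starting with the last, until the recurrence is back in its initial state $M_0=0$. We first describe a single iteration in a form suited to this purpose.

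\subsection{Exact steps and the eigenvalues of $T_N$}

\begin{defn}
A \emph{step} is a triple $(P,X,Y)$ of real $n\times n$ matrices, where $P$ is an orthogonal projector and
\begin{equation}\label{eq:step}
X=PXP^\perp,\qquad Y=P^\perp YP,\qquad X^T+Y=P^\perp AP.
\end{equation}
We call $X$ its \emph{input}, $Y$ its \emph{output}, and the rank of $P$ its \emph{width}.
\end{defn}

In exact arithmetic, $(P_j,M_{j-1},M_j)$ is a step. For any normalized recurrence,
\begin{equation}\label{eq:AP}
AP_j=M_{j-1}^T+u_j\alpha_ju_j^T+M_j+f_ju_j^T,
\end{equation}
so we obtain a step $(P_j,X_j,Y_j)$ by setting $X_j=M_{j-1}P_j^\perp$ and $Y_j=P_j^\perp(M_j+f_ju_j^T)$. The two terms in $M_j-Y_j=P_jM_j-P_j^\perp f_ju_j^T$ have orthogonal ranges. Hence
\begin{equation}\label{eq:close}
\|M_{j-1}-X_j\|\le\tau_j,\qquad\|M_j-Y_j\|\le\sqrt2\,\tau_j.
\end{equation}

For a real matrix $Z$ and $|\zeta|=1$, define the Hermitian matrix
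\[
L_Z(\zeta)=A+(\zeta-1)Z+(\bar\zeta-1)Z^T.
\]
Every step satisfies
\begin{equation}\label{eq:lax}
L_Y=b^*L_Xb,\qquad\text{where } b(\zeta)=P^\perp+\zeta P\text{ is unitary.}
\end{equation}
Indeed, with respect to $P$ and $P^\perp$, both sides have the same diagonal blocks as $A$, while $P^\perp L_XP=Y+\bar\zeta X^T$ and $P^\perp L_YP=\zeta Y+X^T$. Isospectral identities of this type are familiar from the work of Moser and Veselov \cite{MoVe1991} on discrete systems on Stiefel manifolds.

The next theorem takes the place of \cite[Theorem~1]{SiTi2025}. It uses local orthogonality instead of an assumption on Ritz vectors. The functions $\hat u_j$ in its proof are generating functions of the lifted vectors of \cite{Ch2026,Si2026}. What we need beyond those papers is a bound to which exact iterations contribute nothing.

\begin{thm}\label{thm:eig}
For a terminating normalized recurrence, each eigenvalue of $T_N$ is within $15\sum_{j=1}^N\tau_j$ of an eigenvalue of $A$.
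\end{thm}

\begin{proof}
Let $b_j=P_j^\perp+\zeta P_j$, $\Theta_0=I$, $\Theta_j=b_1\cdots b_j$ and $\hat u_j=\Theta_{j-1}u_j$. We regard the columns of $\hat U=[\hat u_1,\dots,\hat u_N]$ as square integrable $\mathbb{C}^n$-valued functions on the unit circle with normalized arc length. They are orthonormal, because $\hat u_j^*\hat u_j=I$ and, for $i<j$, the polynomial $\hat u_i^*\hat u_j=\zeta u_i^Tb_{i+1}\cdots b_{j-1}u_j$ has mean zero.

Put $G_j=\Theta_jL_{M_j}\Theta_j^*-\Theta_{j-1}L_{M_{j-1}}\Theta_{j-1}^*$. Since $\|L_Z-L_{Z'}\|\le4\|Z-Z'\|$, relations \eqref{eq:close} and \eqref{eq:lax} give $\|G_j(\zeta)\|\le10\tau_j$. Using the recurrence, we find
\[
L_{M_{j-1}}u_j=\bar\zeta u_{j-1}\beta_j^T+u_j\alpha_j+b_ju_{j+1}\beta_{j+1}+g_j,
\]
where $g_j=f_j+(\zeta-1)(M_{j-1}P_j-P_jM_j)u_j$ has norm at most $5\tau_j$. Multiplication by $\Theta_{j-1}$ yields
\[
\Bigl(A+\sum_{i<j}G_i\Bigr)\hat u_j=\hat u_{j-1}\beta_j^T+\hat u_j\alpha_j+\hat u_{j+1}\beta_{j+1}+\Theta_{j-1}g_j.
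\]
Thus, for a vector $y$ with blocks $y_1,\dots,y_N$,
\[
(A\hat U-\hat UT_N)y=\sum_j\Theta_{j-1}g_jy_j-\sum_iG_i\sum_{j>i}\hat u_jy_j.
\]
Each inner sum has $L^2$ norm at most $\|y\|$, so
\begin{equation}\label{eq:lift}
\|A\hat U-\hat UT_N\|\le15\sum_j\tau_j.
\end{equation}
If $T_Ny=\theta y$ and $\|y\|=1$, then $\hat Uy$ has norm one. The norm of $(A-\theta I)\hat Uy$ is then at least the distance from $\theta$ to the spectrum of $A$, which proves the claim.
\end{proof}

\subsection{The continuation process}

From now on, $(P_j,X_j,Y_j)$, $j\le k$, are the steps of the recurrence in Lemma~\ref{lem:normal}. By \eqref{eq:close},
\begin{equation}\label{eq:jumps}
X_1=0,\qquad\|X_j\|\le\gamma\quad(j\le k),\qquad\|Y_j-X_{j+1}\|\le(1+\sqrt2)\tau\quad(j<k).
\end{equation}
Suppose that further steps $(P_j,X_j,Y_j)$, $k<j\le N$, are given, and put $P_{N+1}=X_{N+1}=0$. For $j=k,\dots,N$, choose matrices $M_j$ and numbers $d_j$ with
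\begin{equation}\label{eq:glue}
M_j=P_{j+1}M_jP_j,\qquad\|M_j-Y_j\|\le d_j,\qquad\|M_j-X_{j+1}\|\le d_j.
\end{equation}
This redefines $M_k$. The \emph{standard choice} is $M_j=P_{j+1}Y_j$ and $d_j=\|Y_j-X_{j+1}\|$. It satisfies \eqref{eq:glue} because
\[
Y_j-M_j=P_{j+1}^\perp(Y_j-X_{j+1}),\qquad M_j-X_{j+1}=P_{j+1}(Y_j-X_{j+1}),
\]
and it gives $\|M_k\|\le\|Y_k\|\le2\gamma$. For $k<j\le N$, let $u_j$ be an orthonormal basis of the range of $P_j$, and set
\[
\alpha_j=u_j^TAu_j,\qquad\beta_j=u_j^TM_{j-1}u_{j-1}.
\]

\begin{lem}\label{lem:glue}
This construction gives a terminating normalized recurrence with
\[
\tau_j\le\tau\quad(j<k),\qquad\tau_k\le2\tau+d_k,\qquad\tau_j\le d_{j-1}+d_j\quad(j>k).
\]
If $\|M_k\|\le3\gamma$, restoring the computed $v_1,\dots,v_k$ in place of $u_1,\dots,u_k$ gives a continuation \eqref{eq:cont}. It changes each of $f_k$, $f_{k+1}$ and $u_k^Tu_{k+1}\beta_{k+1}$ by at most $\tau/4$ and does not affect later indices.
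\end{lem}

\begin{proof}
The first $k-1$ local errors are unchanged. For $j\ge k$ we have $P_jY_j=0$ and $X_{j+1}P_{j+1}=0$, so $\|P_jM_j\|\le d_j$ and $\|M_jP_{j+1}\|\le d_j$. For $j>k$, relations \eqref{eq:step} and \eqref{eq:AP} give
\[
f_ju_j^T=(X_j-M_{j-1})^T+(Y_j-M_j).
\]
For $j=k$, denote the former values by $M_k^\circ$ and $f_k^\circ$. Then
\[
f_ku_k^T=M_k^\circ+f_k^\circ u_k^T-M_k=P_k(M_k^\circ+f_k^\circ u_k^T)+(Y_k-M_k).
\]
This proves the bounds on $\tau_j$. Restoring the $v_j$ restores $\Delta v_1,\dots,\Delta v_{k-1}$. Since $\|v_j-u_j\|\le\epsilon_0$, each of the other three changes is at most $3\epsilon_0\gamma\le\tau/4$.
\end{proof}

\subsection{Reversing a step}

To undo a step, we must get from its output back to its input. We show that exact iterations of the same width achieve this to any prescribed accuracy. The reason is that the block Lanczos iteration preserves a measure, so Poincaré's recurrence argument applies. Replacing backward motion by recurrence is a known device in control theory; see \cite{Lo1974}.

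\begin{lem}\label{lem:reverse}
Let $n\ge2p$ and $0<\delta\le1$, and let $(P,X,Y)$ be a step of width $p$ with $\|X\|\le\gamma$. There is a sequence of $t$ steps of width $p$, with $1\le t\le2(6/\delta)^{2np}-1$, such that the first input is within $7\delta\gamma$ of $Y$, the last output is within $7\delta\gamma$ of $X$, and every other output has rank $p$ and equals the next input.
\end{lem}

\begin{proof}
Let $\mathcal{Z}$ be the set of pairs $z=(u,x)$ of $n\times p$ matrices with $u^Tu=I_p$ and $u^Tx=0$. Each pair defines the step
\[
(uu^T,\ ux^T,\ yu^T),\qquad y=(I-uu^T)Au-x,
\]
and every step of width $p$ has this form. Let $\nu$ be the measure on $\mathcal{Z}$ obtained by integrating, with respect to the Haar probability measure in $u$, the Lebesgue measure on the space $\{x:u^Tx=0\}$ of dimension $(n-p)p$.

The involution $R(u,x)=(u,y)$ is a point reflection in each of these spaces, so it preserves $\nu$. Since $n-p\ge p$, almost every $x$ has rank $p$, and thus a unique polar decomposition $x=wH$ with $w^Tw=I_p$ and $H$ positive definite. Define a second involution by $S(u,wH)=(w,uH)$.

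To see that $S$ preserves $\nu$, use the coordinates $([u,w],H)$. The measure $\nu$ is invariant under $(u,x)\mapsto(Qu,Qx)$ for orthogonal $Q$. This action fixes $H$ and is transitive on the orthonormal $2p$-frames $[u,w]$. By uniqueness of the invariant measure, $\nu$ is the product of the Haar measure on frames and a measure in $H$. Exchanging $u$ and $w$ preserves the first factor.

Consequently $\Phi=S\circ R$ is a measure preserving bijection of $\mathcal{Z}$ with an invariant null set removed. If $y=wH$, the input of $\Phi z$ is $w(uH)^T=yu^T$. This is the output of $z$, and it has rank $p$. By \eqref{eq:lax}, the function
\[
\kappa(z)=\max_{|\zeta|=1}\|L_{ux^T}(\zeta)\|
\]
is invariant under $\Phi$. Moreover, $\|x\|\le\kappa(z)\le\gamma+4\|x\|$, where the first inequality holds because $ux^T$ is a Fourier coefficient of $L_{ux^T}$.

Let $(u_0,x_0)$ represent the given step, and put
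\[
\mathcal{U}=\{(u,x)\in\mathcal{Z}:\ \|u-u_0\|\le\delta,\ \|x-(I-uu^T)x_0\|\le\delta\gamma\}.
\]
On $\mathcal{U}$ we have $\|x-x_0\|\le2\delta\gamma$ and $\|uu^T-P\|\le2\delta$. Hence the input is within $3\delta\gamma$ of $X$ and, by \eqref{eq:step}, the output is within $7\delta\gamma$ of $Y$. Also $\|x\|\le2\gamma$ on $\mathcal{U}$, so all sets $\Phi^i\mathcal{U}$ lie in $\mathcal{B}=\{(u,x)\in\mathcal{Z}:\|x\|\le9\gamma\}$.

By comparison of volumes, a maximal $\delta$-separated set of orthonormal $p$-frames has at most $(3/\delta)^{np}$ elements. A ball of radius $\delta$ therefore has Haar measure at least $(\delta/3)^{np}$, and
\[
\nu(\mathcal{B})/\nu(\mathcal{U})\le(3/\delta)^{np}(9/\delta)^{(n-p)p}\le(6/\delta)^{2np}.
\]
Thus two of the sets $\Phi^{2i}\mathcal{U}$, $0\le i\le(6/\delta)^{2np}$, overlap in positive measure. It follows that $z,\Phi^{2i}z\in\mathcal{U}$ for some $z$ and some $1\le i\le(6/\delta)^{2np}$. Take the steps $\Phi z,\dots,\Phi^{2i-1}z$. Their first input is the output of $z$, and their last output is the input of $\Phi^{2i}z$.
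\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $\delta=\epsilon_0/12$, so that $7\delta\gamma\le\tau/24$. Apply Lemma~\ref{lem:reverse} to the steps $k,k-1,\dots,1$, and append the $k$ sequences in this order. The mismatch $\|Y_j-X_{j+1}\|$ is zero inside each sequence. By \eqref{eq:jumps}, it is at most $\tau/24$ for $j=k$ and $j=N$, and at most $(1+\sqrt2+\frac1{12})\tau<\frac52\tau$ at the $k-1$ junctions between sequences.

Make the standard choice of $M_j$. Inside the sequences, $M_j$ has rank $p$. For $j=k$ and at the junctions, change $\beta_{j+1}$ by an arbitrarily small amount, if necessary, to make it nonsingular. Then $\|M_k\|\le3\gamma$, and \eqref{eq:glue} holds with $d_k=d_N=\tau/2$, with $d_j=\frac52\tau$ at the junctions, and with $d_j=0$ otherwise. Lemma~\ref{lem:glue} gives
\begin{equation}\label{eq:sum}
\max_j\tau_j\le5\tau,\qquad\sum_{j=1}^N\tau_j\le(k+1)\tau+2\sum_{j=k}^Nd_j\le6k\tau,
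\end{equation}
and Theorem~\ref{thm:eig} gives the radius $90k\tau$. Restoring $v_1,\dots,v_k$ yields the bounds $6\tau$. A perturbation $\Delta\widetilde v_j$ can be nonzero only for $j\in\{k,k+1,N\}$ or on the two sides of a junction. The bound on $N$ follows by adding the lengths of the sequences.
\end{proof}

\subsection{The order of $T_N$}

If wide blocks are allowed, a step can be undone at once. By \eqref{eq:step}, $(P^\perp,Y,X)$ is a step whenever $(P,X,Y)$ is. We use this observation and then compress the added part.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Append the steps $(P_j^\perp,Y_j,X_j)$ for $j=k,k-1,\dots,1$, with the standard choice of $M_j$. By \eqref{eq:jumps}, $d_k=d_{2k}=0$ and the other $d_j$ are below $\frac52\tau$, so \eqref{eq:sum} holds again. We obtain a matrix
\begin{equation}\label{eq:ext}
T=\begin{bmatrix}T_k&e_kc^T\\ ce_k^T&J\end{bmatrix}
\end{equation}
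of order $kn$, where $c$ has $p$ columns. By Theorem~\ref{thm:eig}, its spectrum lies in the union $\Lambda$ of the closed intervals of radius $\rho=90k\tau$ around the eigenvalues of $A$. The matrix $U=[u_{k+1},\dots,u_{2k}]$ satisfies
\[
AU=u_kc^T+UJ+F,\qquad\|U\|\le\sqrt k,\qquad\|F\|\le5\sqrt k\,\tau.
\]

Deleting the $k$th block row and column of $T$ leaves $T_{k-1}\oplus J$. By Cauchy's interlacing theorem, this matrix has no eigenvalue outside the convex hull of $\Lambda$, and any interval containing $p+1$ of its eigenvalues contains an eigenvalue of $T$. The set $\Lambda$ has at most $s-1$ gaps. Hence at most $p(s-1)$ eigenvalues of $J$, counted with multiplicity, lie outside $\Lambda$.

Form $\widetilde J$ from $J$ by moving each eigenvalue in $\Lambda$ to a nearest eigenvalue of $A$, keeping the eigenvectors. Then $\|J-\widetilde J\|\le\rho$. The smallest $\widetilde J$-invariant subspace containing the columns of $c$ is spanned by their projections onto the eigenspaces of $\widetilde J$. Its dimension is therefore at most $ps+p(s-1)$.

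Let $Q$ be the orthonormal basis of this subspace produced from $c$ by the exact block Lanczos algorithm for $\widetilde J$, with dependent columns removed. Its blocks have at most $p$ columns, and it is empty if $c=0$. Define
\[
T_N=\begin{bmatrix}T_k&e_kc^TQ\\ Q^Tce_k^T&Q^T\widetilde JQ\end{bmatrix},\qquad[v_{k+1},\dots,v_N]=UQ.
\]
The matrix $T_N$ is block tridiagonal and has the required order. It represents the restriction to an invariant subspace of the matrix \eqref{eq:ext} with $\widetilde J$ in place of $J$. By Weyl's inequality, its eigenvalues are within $2\rho$ of those of $A$.

Since $QQ^Tc=c$, the $k$th equation of the recurrence is unchanged. The later equations read
\[
A(UQ)=u_kc^TQ+(UQ)(Q^T\widetilde JQ)+FQ+U(J-\widetilde J)Q.
\]
The last two terms have total norm at most $95k^{3/2}\tau$. As in Lemma~\ref{lem:glue}, restoring $v_1,\dots,v_k$ adds at most $\tau/4$.
\end{proof}

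Both models also approximate the spectral weights of the starting block. Differentiating $\mathrm{e}^{\mathrm{i}(t-t')A}\hat U\mathrm{e}^{\mathrm{i}t'T_N}$ with respect to $t'$, and using \eqref{eq:lift} and $\hat Ue_1=u_1$, we obtain in case (i)
\[
\|e_1^T\mathrm{e}^{\mathrm{i}tT_N}e_1-u_1^T\mathrm{e}^{\mathrm{i}tA}u_1\|\le90k\tau|t|,\qquad t\in\mathbb{R}.
\]
In case (ii) this argument applies to $T$, and the passage to $T_N$ at most doubles the bound.

\section{Limits of the choice of $W_k$}\label{sec:W}

We now turn to the process of Šimonová and Tichý. Let $W_k$ be any matrix with orthonormal columns, and put $\Pi=W_kW_k^T$ and $r=Av_k-v_k\alpha_k-v_{k-1}\beta_k^T$. By \cite[Theorems~2 and~3]{SiTi2025}, the process generates blocks $q_{k+j}$ such that $[W_k,q_{k+1},q_{k+2},\dots]$ has orthonormal columns. In particular, it adds at most $n$ rows to $T_k$. Marking its coefficients by tildes, we have
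\begin{equation}\label{eq:ST}
\begin{aligned}
q_{k+1}\tilde\beta_{k+1}&=r-h_k,\\
q_{k+2}\tilde\beta_{k+2}&=Aq_{k+1}-q_{k+1}\tilde\alpha_{k+1}-v_k\tilde\beta_{k+1}^T-h_{k+1},
\end{aligned}
\end{equation}
and its first three perturbations are
\begin{gather*}
h_k=\Pi r,\qquad h_{k+1}=\Pi(Aq_{k+1}-v_k\tilde\beta_{k+1}^T),\\
h_{k+2}=\Pi Aq_{k+2}+q_{k+1}\tilde\beta_{k+1}v_k^Tq_{k+2}.
\end{gather*}
Let $\mu(W_k)$ be the largest of their norms, where blocks after termination count as zero. The sufficient conditions of \cite[Section~5.2]{SiTi2025} imply that $\mu(W_k)$ is small. The following necessary condition does not involve $W_k$.

\begin{lem}\label{lem:nec}
Suppose that $v_{k-1}$ and $v_k$ have orthonormal columns, $v_k^Tr=0$, and the $p$ singular values of $r$ lie in $[\sigma,\gamma]$ with $\sigma>0$. Then, for every $W_k$,
\[
\mu(W_k)\ge\frac{\sigma}{11\gamma^2}\,\|\beta_kv_{k-1}^Tr\|.
\]
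\end{lem}

\begin{proof}
Write $\mu=\mu(W_k)$, $q=q_{k+1}$ and $\beta=\tilde\beta_{k+1}$. The right-hand side is at most $\sigma/11$, so we may assume $\mu\le\sigma/2$. Then $\beta$ is square, with singular values in $[\sigma/2,\gamma]$. From $v_k^Tq\beta=-v_k^Th_k$ and $q^Th_{k+2}=\beta v_k^Tq_{k+2}$, both $\|v_k^Tq\|$ and $\|v_k^Tq_{k+2}\|$ are at most $2\mu/\sigma$.

By orthogonality, $\|\tilde\alpha_{k+1}\|$ and $\|\tilde\beta_{k+2}\|$ are at most $\|Aq-v_k\beta^T\|\le2\gamma$. Multiplying the second equation of \eqref{eq:ST} by $v_k^T$ gives
\[
\|v_k^TAq-\beta^T\|\le8\gamma\mu/\sigma+\mu\le9\gamma\mu/\sigma.
\]
Finally, $\beta^T\beta=r^Tr-r^Th_k$, and hence
\[
\beta_kv_{k-1}^Tr=v_k^TAr-r^Tr=(v_k^TAq-\beta^T)\beta+v_k^TAh_k-r^Th_k.
\]
The norm of this matrix is at most $11\gamma^2\mu/\sigma$.
\end{proof}

The examples below satisfy \eqref{eq:rec} and \eqref{eq:local}, which is the setting of \cite[Theorem~4]{SiTi2025}. We do not claim that a particular floating point implementation commits exactly these errors.

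\subsection{Delayed copies}

In the first example, all columns follow the same single-vector Lanczos sequence, with delays of two iterations.

\begin{thm}\label{thm:lower}
Let $p\ge2$, $\ell\ge2p-1$, $s=2\ell+1$, $n=s+p$, $k\ge\ell+2p-1$ and $0<\delta\le s^{-5}/4$. There are a symmetric matrix $A$ of order $n$ with $s$ distinct eigenvalues, independent of $\delta$, and a recurrence satisfying \eqref{eq:rec} and \eqref{eq:local} with $\gamma=2$ and $\epsilon_0=\delta$, such that:
\begin{enumerate}
\item[(i)] $\mu(W_k)\ge1/44$ for every $W_k$;
\item[(ii)] every symmetric matrix $T$ of the form \eqref{eq:ext} whose eigenvalues are within $s^{-5}/2$ of those of $A$ has order at least $kp+\frac12p(s+1-2p)$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $B$ be the $s\times s$ tridiagonal matrix with zero diagonal and unit off-diagonal entries, and let $A=B\oplus0_p$. Denote the coordinate vectors of the two summands by $\xi_1,\dots,\xi_s$ and $a_1,\dots,a_p$. Since $s$ is odd, the distinct eigenvalues of $A$ are $\lambda_l=2\cos(l\pi/(s+1))$, $l=1,\dots,s$.

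Put $t_i=k-\ell-2i+1\ge0$ for $i=1,\dots,p$. Let the $i$th column of $v_j$ be $a_i$ for $1\le j\le t_i$ and $\xi_{j-t_i}$ for $t_i<j\le k+1$. The largest index used is $\ell+2p\le s$. Let $\alpha_j=0$, and let $\beta_{j+1}$ be diagonal, with $i$th entry $\delta$ for $j\le t_i$ and $1$ otherwise. Each $v_j$ has orthonormal columns. The only errors in \eqref{eq:rec} are the terms containing $\delta$, so $\|\Delta v_j\|\le2\delta$. All $t_i$ have the same parity, so $\|v_j^Tv_{j+1}\beta_{j+1}\|\le\delta$.

We have $\beta_k=I_p$, $r=v_{k+1}$ and $v_k^Tr=0$. The second column of $v_{k-1}$ and the first column of $v_{k+1}$ both equal $\xi_{\ell+2}$. Lemma~\ref{lem:nec} with $\sigma=1$ proves (i).

For (ii), replace the coefficients $\delta$ of $T_k$ by zeros. This changes $T$ by at most $2\delta$ in norm and splits off a zero matrix of order $\sum_it_i=p(k-\ell-p)$. The remaining matrix $T'$ has its spectrum in the intervals $\Lambda_l=[\lambda_l-s^{-5},\lambda_l+s^{-5}]$. These are disjoint and contained in $[-2,2]$, because the points $\pm2,\lambda_1,\dots,\lambda_s$ are at least $4/(s+1)^2$ apart. We claim that each $\Lambda_l$ contains at least $p$ eigenvalues of $T'$. The order of $T$ is then at least $p(k-\ell-p)+ps$, as required.

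Let the $i$th column of $Z$ be the coordinate vector of $T'$ that corresponds to column $i$ of block $t_i+1$. Since $t_i+\ell+1\le k$, for $m\le\ell$ the columns of $(T')^mZ$ are copies of $B^m\xi_1$ with disjoint supports. Hence
\begin{equation}\label{eq:moments}
Z^T\psi(T')Z=(\xi_1^T\psi(B)\xi_1)\,I_p
\end{equation}
for every polynomial $\psi$ of degree at most $2\ell=s-1$.

Define polynomials $\varphi_m$ by $\varphi_m(2\cos\theta)=\sin((m+1)\theta)/\sin\theta$, and take
\[
\psi(x)=\sum_{m=0}^{s-1}\varphi_m(\lambda_l)\varphi_m(x).
\]
Since $\varphi_m(B)\xi_1=\xi_{m+1}$, the right-hand side of \eqref{eq:moments} is $I_p$. Orthogonality of the eigenvectors of $B$ gives $\psi(\lambda_{l'})=0$ for $l'\ne l$. On $[-2,2]$ we have $|\varphi_m|\le s$ and, by Markov's inequality, $|\varphi_m'|\le s^3/2$. Thus $|\psi'|\le s^5/2$ there, and $|\psi|\le\frac12$ on $\Lambda_{l'}$ for $l'\ne l$.

If $\Lambda_l$ contained fewer than $p$ eigenvalues of $T'$, some unit vector $Zy$ would be orthogonal to their eigenvectors. Then $1=y^TZ^T\psi(T')Zy\le\frac12$, a contradiction.
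\end{proof}

Since $s+1\ge4p$, the number of added rows in (ii) exceeds $ps/4$. The count $p(2s-1)$ in Theorem~\ref{thm:main} is therefore optimal up to a factor of eight for these parameters. If $p\ge3$ and $n\ge9p$, the required number $\frac12p(n+1-3p)$ exceeds $n$. In that case, for every $W_k$ and however small $\delta$ is, the process of \cite{SiTi2025} returns a matrix $T_N$ with an eigenvalue farther than $s^{-5}/2$ from the spectrum of $A$.

\subsection{An example far from rank deficiency}

The preceding example has nearly singular blocks $\beta_j$ and a degenerate Krylov subspace. Neither feature is needed for the failure. In the next example the error is exponentially small in $k$, while all other relevant quantities are bounded by small powers of $k$.

\begin{thm}\label{thm:charlier}
Let $p=2$, $k\ge16$ and $n=2k+4$. There are a symmetric $A$ with $k\le\|A\|\le3k$ and a recurrence \eqref{eq:rec} with the following properties. We have $v_j^Tv_j=I_2$ and $\dim\operatorname{colspan}\{v_1,\dots,A^{j-1}v_1\}=2j$ for $j\le k+1$. For $j\le k$, we have $v_j^Tv_{j+1}=0$, and the singular values of $\beta_{j+1}$ are at least one. The only nonzero error is $\Delta v_1$, of norm $2^{(15-k)/2}$. Nevertheless,
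\[
\mu(W_k)\ge\frac1{100\sqrt k}\qquad\text{for every }W_k.
\]
\end{thm}

\begin{proof}
The monic Charlier polynomials are defined by
\begin{equation}\label{eq:gen}
\mathrm{e}^{-at}(1+t)^x=\sum_{i\ge0}C_i^{(a)}(x)\,t^i/i!.
\end{equation}
They satisfy $C_{i+1}^{(a)}=(x-i-a)C_i^{(a)}-aiC_{i-1}^{(a)}$ and $\mathcal{D}C_i^{(a)}=iC_{i-1}^{(a)}$, where $\mathcal{D}\psi(x)=\psi(x+1)-\psi(x)$. Let $H_a$ be the symmetric tridiagonal matrix with rows indexed by $0,\dots,k$, diagonal entries $i+a$, and entries $\sqrt{ai}$ in positions $(i-1,i)$. With coordinate vectors $\xi_0,\dots,\xi_k$, the recurrence gives
\[
C_i^{(a)}(H_a)\xi_0=\sqrt{a^ii!}\;\xi_i,\qquad i\le k.
\]
Put $\|\psi\|_{(a)}=\|\psi(H_a)\xi_0\|$. Expansion in Charlier polynomials shows that
\begin{equation}\label{eq:diff}
\|\mathcal{D}\psi\|_{(a)}^2\le(i/a)\|\psi\|_{(a)}^2\qquad\text{if }\deg\psi\le i\le k.
\end{equation}

Let $B=H_4\oplus H_1\oplus0_2$, with coordinate vectors $\xi_i$, $\xi_i'$ and $w_1,w_2$ for the three summands. Set $\delta=2^{(15-k)/2}$, $w_3=\delta\xi_0+\sqrt{1-\delta^2}\,\xi_0'$ and
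\[
A=B+w_2(w_1+w_3)^T+(w_1+w_3)w_2^T.
\]
Then $k\le\|A\|\le k+4\sqrt k+6\le3k$. In the basis beginning with $[\xi_0,w_1]$, $[\xi_1,w_2]$, $[\xi_2,\xi_0'],\dots,[\xi_k,\xi_{k-2}']$, the matrix $A$ is block tridiagonal, and its first $k$ subdiagonal blocks are nonsingular. This proves the assertion about the Krylov subspaces of $v_1=[\xi_0,w_1]$.

Let $\pi_i$ be the monic orthogonal polynomials for the norm
\[
\|\psi\|_*^2=\|\psi(B)w_3\|^2=\delta^2\|\psi\|_{(4)}^2+(1-\delta^2)\|\psi\|_{(1)}^2.
\]
The exact single-vector Lanczos algorithm for $A$ and $w_1$ generates $w_1$, $w_2$ and $w_{i+3}=\pi_i(B)w_3/\|\pi_i\|_*$, $0\le i\le k-2$. Its off-diagonal coefficients are $1$, $1$ and $\|\pi_i\|_*/\|\pi_{i-1}\|_*$, $i\ge1$. The polynomial $\mathcal{D}\pi_i/i$ is monic of degree $i-1$. The minimality of $\pi_{i-1}$ and \eqref{eq:diff} therefore give $\|\pi_i\|_*/\|\pi_{i-1}\|_*\ge\sqrt i$.

Take $v_j=[\xi_{j-1},w_j]$, with diagonal blocks $\alpha_j$ and $\beta_{j+1}$ formed from the entries of $H_4$ and the coefficients of this Lanczos sequence. Then \eqref{eq:rec} holds with the single error $\Delta v_1=[\delta w_2,0]$, and we may take $\gamma=3k$. The vector $w_j$ is orthogonal to $\xi_i$ for $i>j-3$. Hence $v_j^Tv_j=I_2$ and $v_j^Tv_{j+1}=0$.

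Now let $i=k-2$. By \eqref{eq:gen}, $C_i^{(4)}=\sum_l\binom il(-3)^{i-l}C_l^{(1)}$. Since $\mathrm{e}^9<2^{13}$ and $\delta^2=2^{13-i}$,
\[
\|C_i^{(4)}\|_{(1)}^2=i!\sum_{l=0}^i\binom il\frac{9^{i-l}}{(i-l)!}\le\mathrm{e}^92^ii!\le\delta^24^ii!.
\]
Thus $\|\pi_i\|_*^2\le\|C_i^{(4)}\|_*^2\le2\delta^24^ii!$, and
\[
\xi_{k-2}^Tw_{k+1}=\delta\sqrt{4^ii!}\,/\|\pi_i\|_*\ge1/\sqrt2.
\]
Here $r=v_{k+1}\beta_{k+1}$, so the $(1,2)$ entry of $\beta_kv_{k-1}^Tr$ is at least $2\sqrt{k-1}\sqrt{k-2}/\sqrt2\ge\sqrt2(k-2)$. Lemma~\ref{lem:nec} with $\sigma=\sqrt{k-2}$ yields
\[
\mu(W_k)\ge\frac{\sqrt2\,(k-2)^{3/2}}{99k^2}\ge\frac1{100\sqrt k}.\qedhere
\]
\end{proof}

\section{Conclusions}

For $n\ge2p$ and symmetric $T_k$, the local error bounds alone guarantee that a block Lanczos computation can be continued to termination with perturbations of the order of the rounding errors. The eigenvalues of the resulting matrix are within $\mathcal{O}(\epsilon)\|A\|$ of those of $A$, without any assumption on Ritz vectors. The same bounds do not guarantee the existence of a suitable $W_k$. Different columns of a block can pass through the same subspace at different times, and a model may then need a constant multiple of $pn$ additional rows. Fewer than $2pn$ always suffice.

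We have not obtained the advantages of both continuations at once. The first keeps the local properties of the algorithm but may be very long, and the second is short but does not keep them. Whether the continuation in Theorem~\ref{thm:main}(i) can have length polynomial in $n$ and $k$ remains open.

\end{document}
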